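# A Short Proof that Seeded PageRank Solution Paths Are Local

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `ppr-path` algorithm of Gleich and Kloster follows a seeded PageRank diffusion through every accuracy in an interval $[\varepsilon_{\min},\varepsilon_{\max}]$ and returns the best sweep set it meets. Their main theorem bounds its work by $O(\varepsilon_{\min}^{-2}(1-\alpha)^{-2}(1-\rho)^{-2})$ on any graph. We give a short, self-contained proof based on one observation: a push divides the mass at a node into one parcel per edge, and the last parcel on an edge is never picked up again. The same proof lowers the bound to $O(\varepsilon_{\min}^{-2}(1-\alpha)^{-1}(1-\rho)^{-1})$.

## 1 Introduction

A common way to find a cluster in a large network is to release dye at a few seed nodes and see where it collects. The push method of Andersen, Chung, and Lang [1] simulates this for the PageRank diffusion. Its accuracy parameter $\varepsilon$ controls how far the dye travels, so different values of $\varepsilon$ expose clusters of different sizes.

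Gleich and Kloster [5] showed that one run of push can serve a whole interval of accuracies, with work independent of the size of the graph [5, Theorem 5.1]. Their analysis controls the error with a Neumann series and derives a mass identity from the linear system. It then bounds each data structure by the total push work and sums a table of six costs. They suspected that the result was loose, and their experiments suggested linear rather than quadratic growth in $1/(1-\rho)$, where $\rho$ governs how much residual a push leaves behind.

Our proof follows the dye itself. One picture of a push shows both how often edges are used and how many distinct edges are used (Section 3.2). The work is at most a constant times the product of these two bounds, even if every operation is charged for a full pass over its data structure. Accuracy follows by looking at the largest and smallest entries of the error (Section 3.1). This proves the theorem for the same algorithm and all of its parameters, and it saves a factor of $(1-\alpha)^{-1}(1-\rho)^{-1}$ (Theorem 4.1). No result of [1] or [5] is assumed. Section 5 records where the ideas come from.

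## 2 Technical Preliminaries

Let $G=(V,E)$ be a simple, connected, undirected graph with at least two nodes. Write $\mathbf A$ for its adjacency matrix, $d_i$ for the degree of node $i$, $\mathbf D$ for the diagonal matrix of degrees, and $\mathbf P=\mathbf A\mathbf D^{-1}$. Given $\alpha\in(0,1)$ and a stochastic vector $\mathbf v$, the *seeded PageRank vector* $\mathbf x$ solves
$$(\mathbf I-\alpha\mathbf P)\mathbf x=(1-\alpha)\mathbf v .$$
A vector $\hat{\mathbf x}$ is *$\varepsilon$-accurate* if $0\le (x_i-\hat x_i)/d_i<\varepsilon$ for every $i$.

For $S\subseteq V$, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and let $\partial(S)$ be the set of edges leaving $S$. The *conductance* of a nonempty set $S\ne V$ is
$$\phi(S)=\frac{|\partial(S)|}{\min\{\operatorname{vol}(S),\ \operatorname{vol}(V)-\operatorname{vol}(S)\}}.$$
To *sweep* $\hat{\mathbf x}$, list its support in decreasing order of $\hat x_i/d_i$ and evaluate $\phi$ on the nonempty prefixes other than $V$. These are the *sweep sets*. (Skipping the one-node prefix, as in [5], changes nothing below.)

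We count work as in [5]. Arithmetic operations, degree and neighbor queries, and look-ups in tables indexed by nodes have unit cost, and $\operatorname{vol}(V)$ is known. Loading the input $\mathbf v$, which takes time linear in its number of nonzeros, is not counted.

## 3 The push procedure

Push maintains a vector $\mathbf y$ and a residual $\mathbf r$, starting from $\mathbf y=0$ and $\mathbf r=\mathbf D^{-1}\mathbf v$. The current *iterate* is $\hat{\mathbf x}=(1-\alpha)\mathbf D\mathbf y$. A *push at $j$* by an amount $\delta\in[0,r_j]$ is the update
$$y_j\leftarrow y_j+\delta,\qquad r_j\leftarrow r_j-\delta,\qquad r_i\leftarrow r_i+\alpha\delta/d_i\ \text{ for each neighbor } i \text{ of } j. \tag{3.1}$$
We say that this push *uses* each of the $d_j$ edges at $j$.

### 3.1 A small residual gives an accurate iterate

The relations $\mathbf r\ge0$ and $\mathbf D\mathbf r=\mathbf v-(\mathbf D-\alpha\mathbf A)\mathbf y$ hold at the start, and (3.1) preserves them. Hence the error $\mathbf z=\mathbf D^{-1}(\mathbf x-\hat{\mathbf x})$ satisfies $(\mathbf D-\alpha\mathbf A)\mathbf z=(1-\alpha)\mathbf D\mathbf r$, that is,
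$$z_i=(1-\alpha)\,r_i+\alpha\cdot(\text{average of } \mathbf z \text{ over the neighbors of } i).$$
Where $\mathbf z$ is largest, the average is at most $z_i$, so $z_i\le r_i$. Where $\mathbf z$ is smallest, we likewise get $z_i\ge r_i\ge0$. Therefore
$$\hat{\mathbf x}\text{ is } \varepsilon\text{-accurate whenever } \|\mathbf r\|_\infty<\varepsilon. \tag{3.2}$$

### 3.2 Counting with parcels of dye

**Lemma 3.1.** *Let $\varepsilon>0$ and $\rho\in[0,1)$. Starting from the initial state, perform any finite sequence of pushes, each at a node $j$ with $r_j\ge\varepsilon$ and by an amount $\delta\in[(1-\rho)\varepsilon,\ r_j]$. Then:*

- *(a) edges are used at most $\dfrac1{\varepsilon(1-\alpha)(1-\rho)}$ times in total;*
- *(b) at most $1/\varepsilon$ distinct edges are used;*
- *(c) at any time, at most $1/\varepsilon$ nodes have $r_i\ge\varepsilon$.*

*Proof.* Take one unit of dye. (Formally, it is the interval $[0,1)$, portions of it are finite unions of intervals, and size means length.) We keep it divided into a *dry* part and a *pile* of size $d_ir_i$ at each node $i$. Initially the piles have sizes $v_i$ and nothing is dry.

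To push at $j$, split the pile at $j$ into $d_j$ *parcels* of size $r_j\ge\varepsilon$, one for each edge $\{i,j\}$. Distribute the parcel of $\{i,j\}$ as follows:
$$r_j=\underbrace{(r_j-\delta)}_{\text{stays at } j}+\underbrace{\alpha\delta}_{\text{moves to } i}+\underbrace{(1-\alpha)\delta}_{\text{dries for good}} .$$
The new pile sizes agree with (3.1).

(a) Every use of an edge dries at least $\varepsilon(1-\alpha)(1-\rho)$ of the one unit of dye.

(b) For each used edge, consider the last parcel made for it. The dye in that parcel dries or lands at the two ends of the edge. Neither end is pushed again, since that would use the edge again. So this dye lies in no later parcel. Parcels made in the same push are also disjoint. Thus the last parcels of different edges are disjoint, and each has size at least $\varepsilon$.

(c) These nodes hold disjoint piles, each of size at least $\varepsilon$. ∎

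## 4 PageRank solution paths

We now recall the algorithm of [5, Section 5.2]. Besides $\mathbf y$ and $\mathbf r$, it stores a current accuracy $\varepsilon_{\rm cur}$ and two structures:

- a max-heap $Q$ of the nodes with $r_i\ge\varepsilon_{\min}$, keyed by $r_i$;
- an array $L$ of the nodes with $y_i>0$ in decreasing order of $y_i$, together with the rank of each node and the values $\operatorname{vol}(S)$ and $|\partial(S)|$ of each prefix $S$.

Since $\hat x_i/d_i=(1-\alpha)y_i$, the array $L$ is a sweep order for $\hat{\mathbf x}$. Ties in sweeps are broken as they stand in $L$.

**PPR path algorithm.** The starting value of $\varepsilon_{\rm cur}$ is implicit in [5]. We set $\varepsilon_{\rm cur}=\varepsilon_{\max}$ and run step 4 once, in case the initial residual is already smaller. Then we repeat the following while $Q$ is nonempty.

1. Pop the node $j$ with largest residual, and push at $j$ by $\delta=r_j-\rho\,\varepsilon_{\rm cur}$.
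2. Move $j$ to its place in $L$ and update the prefix data.
3. Insert or update in $Q$ those of $j$ and its neighbors whose residual is at least $\varepsilon_{\min}$.
4. If $\|\mathbf r\|_\infty<\varepsilon_{\rm cur}$, then scan $L$ for its best sweep set, save that set if it is the best so far, and set $\varepsilon_{\rm cur}=\|\mathbf r\|_\infty$.

Step 4 reads $\|\mathbf r\|_\infty$ from the top of $Q$. If $Q$ is empty, then $\|\mathbf r\|_\infty<\varepsilon_{\min}\le\varepsilon_{\rm cur}$, so the test succeeds and the run ends without needing the exact value. The output is the saved set, if there is one. Because step 1 leaves the residual $\rho\,\varepsilon_{\rm cur}$ at $j$, the iterates are called *$\rho$-approximate*.

**Sweep update.** Step 2 appends $j$ to $L$ if it is new, and then swaps it forward until $L$ is sorted. Each of these moves affects only the prefix that now ends at $j$. If $S$ is the prefix just before $j$, then
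$$\operatorname{vol}(S\cup\{j\})=\operatorname{vol}(S)+d_j,\qquad |\partial(S\cup\{j\})|=|\partial(S)|+d_j-2\,\#\{\text{neighbors of } j \text{ in } S\}.$$
So a move costs $O(d_j)$ by looking up the ranks of the neighbors. The implementation in [5] shares one neighbor scan among all the moves, which only lowers the cost.

**Theorem 4.1.** *Let $\mathbf v$ be stochastic, $\alpha\in(0,1)$, $\rho\in[0,1)$, and $\varepsilon_{\max}>\varepsilon_{\min}>0$. For every $\varepsilon\in[\varepsilon_{\min},\varepsilon_{\max}]$, the algorithm `ppr-path` sweeps an $\varepsilon$-accurate, $\rho$-approximate vector $\hat{\mathbf x}_\varepsilon$. Its output has the least conductance among the sweep sets of all these vectors. Its total work is*
$$O\!\left(\frac{1}{\varepsilon_{\min}^{2}(1-\alpha)(1-\rho)}\right),$$
*and in particular $O(\varepsilon_{\min}^{-2}(1-\alpha)^{-2}(1-\rho)^{-2})$.*

*Proof.* After each execution of step 4, $\varepsilon_{\rm cur}$ is the minimum of $\varepsilon_{\max}$ and all values of $\|\mathbf r\|_\infty$ so far.

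**Work.** The popped node has $r_j=\|\mathbf r\|_\infty\ge\varepsilon_{\rm cur}$ and $r_j\ge\varepsilon_{\min}$, so $r_j\ge\delta\ge(1-\rho)r_j\ge(1-\rho)\varepsilon_{\min}$. Thus Lemma 3.1 applies, with $\varepsilon=\varepsilon_{\min}$, to every finite initial part of the run. By (a), the run ends. Every node of $L$ is an end of a used edge, so $|L|\le2/\varepsilon_{\min}$ by (b). By (c), $|Q|\le1/\varepsilon_{\min}$.

An iteration at $j$ consists of one push, at most $|L|$ moves, at most $d_j+2$ heap operations, and at most one scan and copy of $L$. Even at linear cost per heap operation, this is $O(d_j/\varepsilon_{\min})$ work, or $O(1/\varepsilon_{\min})$ per use of an edge. Multiplying by the bound in (a) gives the claim.

**Output.** For $\varepsilon\in[\varepsilon_{\min},\varepsilon_{\max}]$, let $\hat{\mathbf x}_\varepsilon$ be the first iterate with $\|\mathbf r\|_\infty<\varepsilon$. It exists because the run ends with $Q$ empty, and it is $\varepsilon$-accurate by (3.2). When it reaches step 4, we have $\varepsilon_{\rm cur}\ge\varepsilon>\|\mathbf r\|_\infty$, so it is swept. Conversely, every swept iterate is $\hat{\mathbf x}_\varepsilon$ for $\varepsilon$ equal to the value $\varepsilon_{\rm cur}\in[\varepsilon_{\min},\varepsilon_{\max}]$ against which it was tested. So the saved set is the best sweep set of exactly these vectors. ∎

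A reader who wants only the bound of [5] can skip part (b) of the lemma, since $|L|$ is at most the number of pushes, which (a) already bounds.

## 5 Related work

The algorithm, its sweep update, and the original theorem are due to Gleich and Kloster [5]. Theirs is the only earlier proof of the theorem that we know. Lemma 3.1(a) is the mass argument of Andersen, Chung, and Lang [1], which [5] also uses in algebraic form. The implication (3.2) is standard, as is the maximum principle used to prove it. The picture of PageRank as dye or paint appears in [5] and earlier in Berkhin [2]. The wet-and-dry version is familiar from Spielman's lectures on spectral graph theory.

Bounds of order $1/\varepsilon$ on the region that push explores are also known. In [1], such a bound comes from the residual that a lazy push leaves at a node after its last push. Wei and Yang [8] similarly retain residual at each active node. Counting only retained residual would give the volume bound $1/(\rho\varepsilon)$ here, which degenerates as $\rho\to0$. For ordinary push, Cui, Wei, and Yang [4] show that $O(1/\varepsilon)$ graph queries suffice. Lemma 3.1(b) is therefore a form of a known fact, with constant $1$ for all $\alpha$ and $\rho$.

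The idea of charging mass to edges is borrowed from chip-firing. Björner, Lovász, and Shor [3] proved that a game with fewer chips than edges must stop, and a well-known proof of this ties one chip to each edge. Our contribution is the parcel formulation, which yields all three counts at once, and its use to shorten and sharpen the analysis of `ppr-path`.

Recent algorithms improve the dependence on $\alpha$ when computing a single approximate PageRank vector [4, 7, 8]. Ha, Fountoulakis, and Mahoney [6] obtain the exact $\ell_1$-regularized path as a limit of a stagewise method. These results concern different algorithms from the one analyzed here.

## 6 Conclusions and discussion

The locality of `ppr-path` rests on two facts about a unit of dye: every parcel loses a definite amount to drying, and last parcels do not overlap. The resulting bound is linear in $1/(1-\rho)$, in agreement with the timings in [5, Section 6.1]. The estimate $|Q|\le1/\varepsilon_{\min}$ also establishes the heap bound $O(\varepsilon_{\min}^{-1}(1-\alpha)^{-1})$ that was expected, but left unproved, in [5].

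Lemma 3.1 places no condition on the order of the pushes, so it also applies to the queue-based push method and to the `ppr-grid` algorithm of [5]. Part (b) is sharp, as one push at a single seed of degree $1/\varepsilon$ shows. We do not know whether the quadratic dependence on $1/\varepsilon_{\min}$ in Theorem 4.1 can be avoided while still finding the best sweep set along the entire path.
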